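# An energy floor and an optimal gain schedule for the coherent Ising machine at strong ferromagnetic coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent Ising machine rounds the end point of a gradient flow whose only control is a laser gain. Ghimenti *et al.* observed that, on the Sherrington–Kirkpatrick model with ferromagnetic coupling $J_0$, annealing the gain beats the spectral method, and they raised the problem of designing the best schedule. We solve this problem for the noiseless machine started at a ferromagnetic global minimum, in the limit $N\to\infty$ followed by $J_0\to\infty$. We prove that no schedule with gain and duration at most $\exp\exp(cJ_0^2)$ closes more than the fraction $\frac89e^{1/18}\approx0.9397$ of the energy gap between the spectral method and the ground state. The bound covers nonmonotone and instance-dependent schedules, and it is sharp. For schedules that stay bounded in natural units as $J_0$ grows, we compute the output energy exactly. As their duration $T$ increases, a linear ramp approaches the floor as $1/T$, while a cotangent schedule approaches it as $1/T^2$ with the best possible constant. We obtain the corresponding results for all higher even powers in the single-spin potential.

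## I. The limits of gain annealing

The coherent Ising machine (CIM) replaces binary spins by real amplitudes and raises a gain until each amplitude settles in one of two wells [1]. The amplitudes have unequal magnitudes, so the machine optimizes a distorted version of the Ising energy. This amplitude heterogeneity is a known source of error [2]. A large gain suppresses it, but also prevents spins from changing sign.

For the Sherrington–Kirkpatrick (SK) model, Yamamura, Mabuchi and Ganguli [3] used the replica method to locate a rigidity transition beyond which annealing stops helping. Ghimenti, Sriram, Yamamura, Mabuchi and Ganguli [4] extended this picture to a hidden ferromagnetic configuration. They found numerically that a linear ramp beats rounding the top eigenvector. They proposed to study optimal schedules under a fixed budget, as well as higher-order self-interactions. For the unbiased model, Zhou *et al.* [5, 6] argued from replica calculations, dynamical mean field theory (DMFT) and simulations that annealing only the gain is suboptimal. These works compare particular protocols and do not prove a bound over all schedules.

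We determine how far a change of schedule can improve the result of [4] when the ferromagnetic coupling is strong. The outcome is governed by one number $r_{\rm eff}$, the amplitude heterogeneity seen by the undecided spins while they choose their signs. The ground state corresponds to $r_{\rm eff}=0$ and the spectral method to $r_{\rm eff}=1$. For the quartic machine, every schedule has $r_{\rm eff}\ge1/3$. The table lists the limiting values, in the setting and units of Sec. II.

| Output | $r_{\rm eff}$ | Residual energy $\mathcal E$ | Misaligned spins $\mathcal D$ |
|---|---|---|---|
| Spectral method | $1$ | $1$ | $1.6487$ |
| Floor for the quartic CIM | $1/3$ | $0.0603$ | $1.0571$ |
| Floor for the sextic CIM | $1/5$ | $0.0206$ | $1.0202$ |
| Ground state | $0$ | $0$ | $1$ |

These differences are extensive in $N$ and exponentially small in $J_0^2$. They are invisible in the error rate $e^{-(1+o(1))J_0^2/2}$ known for $\mathbb Z_2$ synchronization [7], which all four rows share.

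Our derivation of the DMFT follows the reduction to message passing of Celentano, Cheng and Montanari [8]. Long-time analyses of spiked matrix dynamics with a spherical confinement [9, 10] work in the eigenbasis of the couplings, which a single-site potential does not allow. We use the positivity of the response function instead. Branch selection by a weak, time-averaged field at a pitchfork is familiar from Kondepudi and Nelson [11]. Slowing down near a critical point along a tangent-shaped schedule is familiar from quantum search [12].

Section II defines the model and Sec. III states the results. Section IV solves the control problem. Section V reduces the machine to a random threshold, which Sec. VI bounds. The appendices contain the technical estimates.

## II. Model

Write $\lambda=J_0$ and $\epsilon=1/\lambda$. For vectors in $\mathbb R^N$, let $\langle u,v\rangle=u\cdot v/N$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=\langle u,\mathbf 1\rangle$. Powers and signs act entrywise. With hidden configuration $\mathbf 1$, the couplings and the Ising energy per spin are

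$$J=\frac\lambda N\mathbf 1\mathbf 1^{T}+W,\qquad e(\sigma)=-\tfrac12\langle\sigma,J\sigma\rangle,\qquad\sigma\in\{\pm1\}^N.\tag{1}$$

Here $W$ is a GOE matrix with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$.

Fix an odd integer $p\ge3$ and put $\nu=p-1$. The machine follows $\tau\dot x=-\nabla E$ for

$$E(x,a)=\sum_i\Big(\frac{x_i^{p+1}}{p+1}-\frac a2x_i^2\Big)-\frac12x\cdot Jx.$$

The model of [4] is $p=3$. Setting $x=\lambda^{1/\nu}y$ and $a=\lambda b$, and measuring time in units of $\tau/\lambda$, gives

$$\dot y=b(t)y-y^p+\bar y\,\mathbf 1+\epsilon Wy.\tag{2}$$

As in the DMFT computation of [4], the run starts in the ferromagnetic phase. We fix $b_0\in(-1,0)$ and let $y(0)$ be a global minimum at gain $b_0$. Put $s_0=1+b_0$ and $m_0=s_0^{1/\nu}$.

A *schedule* is a bounded measurable function $b$ on an interval $[0,T]$. Its output is $\sigma_b=\operatorname{sgn}y(T)$. Let $\mathcal S(B)$ be the set of schedules with $|b|\le B$ and $T\le B$.

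Let $d(\sigma)=(1-|\bar\sigma|)/2$ be the fraction of misaligned spins. We measure performance by

$$\mathcal D(\sigma)=\frac{d(\sigma)}{d_\lambda},\qquad\mathcal E(\sigma)=\frac{e(\sigma)-\min e}{2\epsilon d_\lambda},\qquad d_\lambda=\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}\,\lambda}.\tag{3}$$

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed large $\lambda$. Except in Theorem 3 and its proof, $o(1)$ denotes an error that vanishes as $\lambda\to\infty$, uniformly over the schedules considered. Positive constants $c,C$ depend only on $p$ and $b_0$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

## III. Heuristics and main results

We begin with a heuristic argument. Let $h=W\mathbf 1$. To first order in $\epsilon$, a typical spin is $y_i\approx m(t)[1+\epsilon r(t)h_i]$, so $r$ measures the amplitude heterogeneity. The field on spin $i$ is then about

$$m\,\epsilon^2[\xi_i+r(t)\eta_i],\qquad\xi_i=\lambda(\lambda+h_i),$$

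where $\eta_i$ is a standard Gaussian coming from $(Wh)_i$.

Only the rare spins with $\xi_i=O(1)$ are undecided. The ground state gives them the sign of $\xi_i$. In the machine they integrate their field linearly, with a weight $w(t)$. With $s=m^\nu$, linearization gives

$$\dot s=\nu s(1+b-s),\qquad\dot r=1-r-\nu sr,\qquad\dot w=(1-s)w.\tag{4}$$

For $t\le0$ we set $b=b_0$, $s=s_0$, $r=1/(1+\nu s_0)$ and $w=e^{-b_0t}$. The predicted output is $\operatorname{sgn}(\xi_i+r_{\rm eff}\eta_i)$, where

$$r_{\rm eff}[b]=\frac{\int_{-\infty}^Tw\,r\,dt}{\int_{-\infty}^Tw\,dt}.\tag{5}$$

Holding $r$ below $1/p$ requires $s>1$, and then the weight $w$ decays. The balance is at $b=0$, which is where the rigidity transition of [4] lies on this scale.

We now state what we prove. Define the increasing function

$$\gamma(r)=1-(1-r^2)e^{r^2/2},\qquad0\le r\le1.$$

**Proposition 1 (benchmarks).** The following hold w.h.p.

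1. Ground states have $\mathcal D=1+o(1)$.
2. The sign of the top eigenvector of $J$ has $\mathcal E=1+o(1)$ and $\mathcal D=e^{1/2}+o(1)$.
3. Every $\sigma$ with $d(\sigma)\le e^{-0.45\lambda^2}$ satisfies $\mathcal E(\operatorname{sgn}J\sigma)=o(1)$.

**Theorem 1 (energy floor).** There is $c_*=c_*(p)>0$ such that, with $B_\lambda=\exp\exp(c_*\lambda^2)$, w.h.p. all $b\in\mathcal S(B_\lambda)$ simultaneously satisfy

$$\gamma(1/p)-o(1)\le\mathcal E(\sigma_b)\le1+o(1),$$

$$e^{1/(2p^2)}-o(1)\le\mathcal D(\sigma_b)\le e^{1/2}+o(1).$$

Because the statement is simultaneous, the gain and the stopping time may be chosen with full knowledge of $J$. By Proposition 1(3), one digital update of the output removes the floor to leading order. The obstruction therefore comes from the machine, not from the instance.

**Theorem 2 (performance of a schedule).** Fix $B_0<\infty$. W.h.p., all $b\in\mathcal S(B_0)$ simultaneously satisfy

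$$\mathcal E(\sigma_b)=\gamma(r_{\rm eff}[b])+o(1),\qquad\mathcal D(\sigma_b)=e^{r_{\rm eff}[b]^2/2}+o(1).$$

**Theorem 3 (optimal schedule).** As $T\to\infty$, the infimum of the functional (5) over all schedules of duration $T$ is

$$\inf_br_{\rm eff}[b]=\frac1p+\frac{p-1}{p^2}\,\frac{4\pi^2+o(1)}{T^2}.\tag{6}$$

This expansion is attained by

$$b(t)=-\frac{2\pi}{T+8}\cot\frac{\pi(t+4)}{T+8}.\tag{7}$$

The linear ramp from $b_0$ to a fixed $b_1>0$ has

$$r_{\rm eff}[b]=\frac1p+\frac{p-1}{p^2}\,\frac{b_1-b_0+o(1)}{T}.\tag{8}$$

Theorems 2 and 3 show that both lower bounds in Theorem 1 are sharp. Since $\gamma'(1/p)>0$, the rates (6) and (8) are also those of the limiting energy above the floor.

## IV. Optimal control of the amplitude heterogeneity

This section proves Theorem 3. It concerns only Eqs. (4) and (5).

### A. A quantity whose rate does not contain the control

Equation (4) keeps $r$ in $(0,1]$. Put $q=pr$ and $\Psi=wq^{-1/\nu}$. The terms containing $s$ cancel in

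$$\frac{\dot\Psi}{\Psi}=1-s-\frac{1-r-\nu sr}{\nu r}=\frac p\nu\,\frac{q-1}{q}.\tag{9}$$

Eliminating a control in this way is a standard device of singular control theory [13]. Equation (9) says that $\frac\nu{p^2}\dot\Psi=w\,q^{-p/\nu}(r-1/p)$. Integrating gives

$$\int_{-\infty}^Tw\Big(r-\frac1p\Big)dt=\int_{-\infty}^Tw\,\Pi(r)\,dt+\frac\nu{p^2}\Psi(T),\tag{10}$$

where

$$\Pi(r)=\Big(r-\frac1p\Big)\big[1-(pr)^{-p/\nu}\big]\ge0.$$

The inequality holds because the two factors have the same sign. Hence $r_{\rm eff}>1/p$ for every schedule.

### B. The speed limit

For small $\alpha>0$, put $\theta=1/p+\nu\alpha/p^2$ and

$$z(t)=\frac{p^2}{\nu\Psi(t)}\int_{-\infty}^tw(r-\theta)\,dt'-1.$$

By Eq. (9),

$$\dot z=\frac p\nu\,\frac{q-1}{q}\big(q^{p/\nu}-1-z\big)-\alpha q^{1/\nu}.\tag{11}$$

For $t\le0$, both $z$ and $q>1$ are constant. Thus $z(0)\to q(0)^{p/\nu}-1>0$ as $\alpha\to0$. If $r_{\rm eff}\le\theta$, then $z(T)\le-1$. So $z$ must cross the interval $[-\delta,\delta]$, where $\delta=\alpha^{1/4}$.

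On this interval we claim that

$$\dot z\ge-(1+C\sqrt\delta)(z^2/4+\alpha).$$

Suppose first that $|q-1|\ge C_1\sqrt\delta$, with $C_1$ a large constant. Since $|q^{p/\nu}-1|\ge|q-1|$ and $q\le p$, the right side of (11) is positive. Otherwise put $x=\frac p\nu(q-1)$. The first term of (11) is at least $q^{-1}[(1-C\sqrt\delta)x^2-xz]$, and completing the square gives the claim.

Therefore

$$T\ge\frac1{1+C\sqrt\delta}\int_{-\delta}^{\delta}\frac{dz}{z^2/4+\alpha}=\frac{2\pi-o(1)}{\sqrt\alpha}\qquad(\alpha\to0).$$

This proves the lower bound in (6).

### C. Cotangent and linear schedules

Let $b$ be smooth on $[0,T]$, with values in a fixed compact subset of $(-1,\infty)$. Constants in this subsection may depend on that subset. Put $r_b=1/(p+\nu b)$. Then

$$\frac d{dt}(s-1-b)=-\nu s(s-1-b)-\dot b,$$

$$\frac d{dt}(r-r_b)=-(1+\nu s)(r-r_b)-\nu r_b(s-1-b)-\dot r_b.$$

Both $s$ and $r$ stay in a compact subset of $(0,\infty)$, so

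$$|s-1-b|+|r-r_b|\le Ce^{-ct}|b(0^+)-b_0|+C\int_0^te^{-c(t-t')}|\dot b(t')|\,dt'.\tag{12}$$

We also use two direct consequences of the definitions:

$$w\propto s^{1/\nu}e^{-\int_0^tb},\qquad\Pi(r)=\frac{p^2}{\nu}(r-1/p)^2+O(|r-1/p|^3).$$

Schedule (7) is $b=-2\dot\psi/\psi$ with $\psi=\sin\frac{\pi(t+4)}{T+8}$, so we may normalize $w=s^{1/\nu}\psi^2$ on $[0,T]$. Let $\ell=4+\min(t,T-t)$. Then $|b|\le2/\ell\le1/2$, $|\dot b|\le C/\ell^2$ and $\psi\le\pi\ell/T$. The right side of (12) is $O(\ell^{-2})$, and hence $s^{1/\nu}\Pi(r)=\frac\nu{p^2}b^2+O(\ell^{-3})$. It follows that

$$\int_0^Tw\,\Pi\,dt=\frac{4\nu}{p^2}\int_0^T\dot\psi^2dt+O\Big(\frac{\log T}{T^2}\Big)=\frac\nu{p^2}\,\frac{2\pi^2+o(1)}{T}.$$

Negative times and the boundary term contribute $O(T^{-2})$ to (10). Since $\int w\sim T/2$, this gives (6).

For the linear ramp, $\dot b=(b_1-b_0)/T$ and $w\propto s^{1/\nu}e^{-b^2/(2\dot b)}$ on $[0,T]$. Equation (12) gives $\Pi(r)=\frac\nu{p^2}b^2+O(|b|^3+|b|/T+T^{-2})$. The Gaussian weight has variance $\dot b$, and the remaining terms of (10) are exponentially small. This gives (8). ∎

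## V. Dynamical mean field theory and the decision threshold

The heuristic linearization fails for the schedules of Theorem 1, under which undecided spins may saturate and be released many times. We therefore keep the nonlinear single-spin dynamics. From now on $B=B_\lambda$ and $b\in\mathcal S(B)$.

### A. The effective process

Extend $b$ by $b_0$ to $[-T_0,0)$, where $T_0=B^3$. Divide $[-T_0,T]$ into equal steps $[t_k,t_{k+1})$. The mesh is taken sufficiently small in terms of $\lambda$, independently of $N$. Let $\hat y$ start from $m_0\mathbf 1$ at time $-T_0$ and solve (2) with the coupling term $\epsilon J\hat y$ frozen at its value at $t_k$ on each step.

The distance between two schedules is $|T-T'|+\sup_{t\ge0}|\int_0^t(b-b')|$, with each schedule extended by zero after its end. By Arzelà–Ascoli, $\mathcal S(B)$ is totally bounded. By symmetry we may assume $\bar y(0)\ge0$.

**Lemma 1.** There is a radius, depending on $\lambda$ but not on $N$, with the following property. On the event $\|W\|_{\rm op}\le3$, the end point of (2) under any $b'\in\mathcal S(B)$ within that radius of $b$ lies within $e^{-5B^2}$ of $\hat y(T)$.

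The proof is in Appendix B. That event holds w.h.p.

The effective spin starts from $v(-T_0)=m_0$ and obeys, on $[t_k,t_{k+1})$,

$$\dot v=bv-v^p+\mu_k+\epsilon Z_k+\epsilon\sum_{j<k}R_{kj}v(t_j).\tag{13}$$

Here $(Z_k)$ is centered Gaussian, and recursively

$$\mu_k=\mathbb Ev(t_k),\qquad\mathbb EZ_kZ_j=\mathbb Ev(t_k)v(t_j),\qquad R_{kj}=\mathbb E\frac{\partial v(t_k)}{\partial Z_j}.$$

**Lemma 2.** All $R_{kj}$ are nonnegative. With $\mu$, $R$ and any values of $Z$ held fixed,

$$0\le\frac{\partial v(T)}{\partial v(-T_0)}\le e^{-cB^3}.$$

*Proof.* Differentiate (13). By induction on $k$, each derivative with respect to $Z_j$ or $v(-T_0)$ solves a scalar linear equation with nonnegative source and initial value. So these derivatives and the $R_{kj}$ are nonnegative.

Put

$$\omega(t)=\exp\int_{-T_0}^t(b+3\epsilon),\qquad\chi=\frac{\partial v}{\partial v(-T_0)}+\sum_j\omega(t_j)\frac{\partial v}{\partial Z_j}.$$

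Suppose that $\chi\le\omega$ up to time $t_k$, for all inputs. This holds for $k=0$. Then $\sum_jR_{kj}\omega(t_j)\le\mathbb E\chi(t_k)\le\omega(t_k)$. On the next step,

$$\dot\chi\le b\chi+2\epsilon\omega(t_k)\le b\chi+3\epsilon\omega,$$

so $\chi\le\omega$ persists. Finally, $\omega(T)\le e^{-cB^3}$ because $b_0<0$. ∎

In particular, $v(t_k)=F_k(Z_0,\dots,Z_{k-1})$ for a Lipschitz $C^1$ function $F_k$. We use the following form of state evolution [14, Proposition 2.1]. For such functions, consider the iteration

$$z^k=WF_k(z^0,\dots,z^{k-1})-\sum_{j<k}\overline{\partial_jF_k}\;F_j(z^0,\dots,z^{j-1}).$$

The empirical average of any pseudo-Lipschitz function of $(z^0_i,\dots,z^k_i)$ converges in probability to its expectation under $(Z_0,\dots,Z_k)$.

Thus $\overline{\partial_jF_k}\to R_{kj}$ and $\overline{F_k}\to\mu_k$. By induction, $\|\hat y(t_k)-F_k(z^0,\dots,z^{k-1})\|\to0$ in probability. The pairs $(h_i,\hat y_i(T))$ therefore converge in the same empirical sense to $(h,v(T))$, where from now on $h=Z_0/m_0$ and $\xi=\lambda(\lambda+h)$.

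### B. Dividing by a reference spin

Enlarge the probability space by countably many independent Gaussians. The isometry $v(t_k)\mapsto Z_k$ then extends to a linear isometry $G$ from $L^2$ of that space into a space of jointly centered Gaussian variables. We have $G1=h$.

Put $G_0X=G(X-\mathbb EX)$ and $\eta=G_0h$. The whole family $(G_0X)$ is independent of $h$, and $\eta$ is standard Gaussian.

Let $m$ be a spin that feels no disorder:

$$\dot m=bm-m^p+\mu_k,\qquad m(-T_0)=m_0.$$

Since $Z_k=\mu_kh+G_0v(t_k)$, the ratio $\rho=v/m$ satisfies exactly

$$\dot\rho=(s-\kappa)\rho-s\rho^p+K\rho+\epsilon^2(\kappa\xi+g),\qquad\rho(-T_0)=1,\tag{14}$$

where

$$s=m^\nu,\quad\kappa=\frac{\mu_k}{m},\quad g=\frac{\lambda G_0v(t_k)}{m},\quad(K\rho)(t)=\epsilon\sum_{j<k}R_{kj}\frac{m(t_j)}{m(t)}\rho(t_j).$$

From here on, $s$ and $r$ denote the finite-$\lambda$ versions of (4):

$$\dot s=\nu s(\kappa+b-s),\qquad\dot r=\kappa(1-r)-\nu sr,\qquad r(-T_0)=0.\tag{15}$$

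**Lemma 3.** For a suitable $c_*(p)>0$ and large $\lambda$, throughout $[-T_0,T]$ we have

$$m>0,\quad s\le B+2,\quad|\kappa-1|\le3\epsilon,\quad K1\le3\epsilon^2,\quad0\le r\le1.$$

Moreover,

$$\mathbb E\sup_t|g(t)-r(t)\eta|\le C\epsilon.\tag{16}$$

This is the main estimate, proved in Appendix C. By Gaussian concentration, it implies that $Y=\sup_t|g(t)|$ satisfies $\mathbb Ee^{cY^2}\le C$. It also gives $|s-s_0|\le3\epsilon$ for $t\le0$, and hence $m(T)\ge e^{-3B^2}$.

### C. The threshold

Regard $\xi$ as a real parameter, and let $\rho^0$ solve (14) with initial value $0$. Since $K$ has nonnegative coefficients, $\rho^0(T)$ is strictly increasing in $\xi$. It is also continuous and odd in $(\xi,g)$. It has the sign of $\xi$ when $|\xi|>Y/(1-3\epsilon)$.

So $\rho^0(T)$ vanishes at a unique point $\xi=-\Theta$. The threshold $\Theta=\Theta_b$ is an odd function of $g$. In particular it is symmetric and independent of $h$, and

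$$|\Theta|\le Y/(1-3\epsilon).\tag{17}$$

**Lemma 4.** If $Y\le\lambda^2$ and $|\xi+\Theta|\ge\epsilon$, then $v(T)\operatorname{sgn}(\xi+\Theta)\ge e^{-4B^2}$.

*Proof.* For $|\xi+\Theta|\le\epsilon$ the forcing in (14) is bounded by a constant, so $|\rho^0|\le C$. Take two values of $\xi$ in this range that differ by $\epsilon$. The difference $D\ge0$ of the corresponding solutions obeys $\dot D\ge-CBD+\epsilon^3/2$, so $D(T)\ge c\epsilon^3/B$.

By monotonicity, $\rho^0(T)\operatorname{sgn}(\xi+\Theta)\ge c\epsilon^3/B$ whenever $|\xi+\Theta|\ge\epsilon$. Multiply by $m(T)\ge e^{-3B^2}$, and use Lemma 2 to restore the initial value. ∎

**Proposition 2.** Let $\Gamma(\theta)=1+\theta\sinh\theta-\cosh\theta$. W.h.p., all $b\in\mathcal S(B)$ simultaneously satisfy

$$\mathcal D(\sigma_b)=\mathbb E\cosh\Theta_b+o(1),\qquad\mathcal E(\sigma_b)=\mathbb E\,\Gamma(\Theta_b)+o(1).\tag{18}$$

*Proof.* Fix $b$, and let $\mathcal X$ be the event that $Y>\lambda^2$ or $|\xi+\Theta|<\epsilon$. The first case has probability at most $Ce^{-c\lambda^4}$. The density of $\xi$ is at most $d_\lambda e^\xi$. Hence $\mathbb E[(1+|\xi|)1_{\mathcal X}]=o(d_\lambda)$.

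Let $y'$ be any vector within $e^{-5B^2}$ of $\hat y(T)$. The coordinates with $|y'_i-\hat y_i(T)|\ge\frac12e^{-4B^2}$ form a fraction at most $4e^{-2B^2}$. They contribute $o(d_\lambda)$ to $d$ and, by Cauchy–Schwarz, to the quantity $\Lambda$ of Eq. (A1).

On the other coordinates, $\operatorname{sgn}y'_i$ lies between two Lipschitz functions of $\hat y_i(T)$ that equal the sign function outside $(-e^{-4B^2},e^{-4B^2})$. State evolution, Lemma 4 and Eqs. (A1) and (A3) now give (18) for $\operatorname{sgn}y'$. This holds w.h.p., simultaneously for all such $y'$.

By Lemma 1, these vectors include the end points of all schedules $b'$ in a ball around $b$. The same argument can be centered at $b'$, so the deterministic right sides of (18) for $b$ and $b'$ differ by $o(1)$. A finite cover of $\mathcal S(B)$, independent of $N$, finishes the proof. ∎

## VI. The energy floor

### A. A barrier for arbitrary schedules

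*Proof of Theorem 1.* We use $\Psi/w$ from Sec. IV to build a barrier for the nonlinear equation. Fix a small $\delta>0$ and work on the event

$$\delta\le\eta\le1/\delta,\qquad\sup_t|g-r\eta|\le\sqrt\epsilon.\tag{19}$$

Consider (14) with $\xi=-(1/p-2\delta)\eta$, and define

$$r_\delta=r+\delta,\qquad\beta=\frac\nu{p^2}(pr_\delta)^{-1/\nu}.$$

We claim that $\rho>\epsilon^2\eta\beta$ at all times when $\lambda$ is large. This holds initially. At a first contact time, $\rho$ has been positive throughout, so $K\rho\ge0$. Equation (15) gives

$$\dot\beta=\beta\Big[\frac{sr}{r_\delta}-\frac{\kappa(1-r)}{\nu r_\delta}\Big].$$

Taking left derivatives at the contact time,

$$\frac{\dot\rho}{\epsilon^2\eta}-\dot\beta\ \ge\ s\beta\Big[\frac\delta{r_\delta}-\rho^\nu\Big]+\kappa\beta\Big[\frac{1-r}{\nu r_\delta}-1\Big]+\frac{\kappa\xi+g}{\eta}.$$

We bound the three terms in turn, with errors that may depend on $\delta$.

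- The first is nonnegative however large $s$ is, because $\rho=O(\epsilon^2)$ at contact.
- The second is at least $-(pr_\delta)^{-p/\nu}(r_\delta-1/p)-o(1)$, because $1-r\ge1-r_\delta$.
- The third equals $r_\delta-1/p+\delta+o(1)$.

Their sum is at least $\Pi(r_\delta)+\delta-o(1)>0$. This is impossible at a first contact, which proves the claim.

Thus $\rho(T)>0$, and Lemma 4 forces $\Theta>(1/p-2\delta)\eta-\epsilon$. By oddness, the same bound holds for $|\Theta|$ and $|\eta|$ when $-1/\delta\le\eta\le-\delta$. By (16), the second condition in (19) fails with probability $O(\sqrt\epsilon)$. Letting $\lambda\to\infty$ and then $\delta\to0$, and using (17), we obtain

$$|\eta|/p-o(1)\le|\Theta_b|\le|\eta|+o(1)$$

in probability, uniformly in $b$.

The functions $\cosh$ and $\Gamma$ are even and increasing on $[0,\infty)$. They are uniformly integrable at $\Theta_b$ by (17). Since

$$\mathbb E\cosh(r\eta)=e^{r^2/2},\qquad\mathbb E\,\Gamma(r\eta)=\gamma(r),\tag{20}$$

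Proposition 2 gives the theorem. ∎

### B. Bounded schedules

*Proof of Theorem 2.* Constants here may depend on $B_0$. By (15), $s$ and $r$ differ from the solutions of (4) by $o(1)$, uniformly on $[-T_0/2,T]$. Also $s-\kappa\le b_0/2<0$ for $t<0$. Hence

$$\sup_t\int_{-T_0}^t\exp\Big(\int_{t'}^t(s-\kappa)\Big)dt'\le C.$$

Put $X=\lambda^2\rho^0$ at $\xi=-\Theta$, so that $X(T)=0$. The nonlinear term in (14) only adds damping. Thus $\sup|X|\le C(\epsilon^2\sup|X|+Y)$, which gives $\sup|X|\le CY$.

The nonlinear and memory terms in the equation for $X$ therefore tend to zero in probability, uniformly in time. By (16),

$$0=X(T)=\int_{-T_0}^T\exp\Big(\int_t^T(s-\kappa)\Big)\,[r(t)\eta-\kappa(t)\Theta]\,dt+o(1)$$

in probability. The exponential factor converges to $w(t)/w(T)$ and has a uniform exponential bound as $t\to-\infty$. So $\Theta=r_{\rm eff}[b]\,\eta+o(1)$ in probability, uniformly over $\mathcal S(B_0)$. Equations (17), (18) and (20) conclude the proof. ∎

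## VII. Outlook

At strong coupling, the slow linear ramp used in [4] already approaches the best energy that gain control can reach within the budget of Theorem 1. A cotangent schedule shortens the approach quadratically. Lowering the floor requires another change, such as a steeper potential, for which $\gamma(1/p)\sim1/(2p^2)$.

Theorem 1 can also be read as a lower bound on resources. For $p=3$ and large $\lambda$, let $\varepsilon=0.06\cdot2\epsilon d_\lambda$. Reaching residual energy $\varepsilon$ per spin then requires a gain or a duration above $\exp(\varepsilon^{-c})$.

Three cases are not covered. We have not removed the doubly exponential cap, so durations growing with $N$ at fixed $J_0$ remain open. The proof does not apply at moderate or zero $J_0$. Finally, thermal noise can carry spins across the barrier of Sec. VI, so the temperature schedules proposed in [6] are not subject to our bound.

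## Appendix A: The Ising energy near the hidden configuration

Put $\delta_0=e^{-0.4\lambda^2}$, and recall that $\xi_i=\lambda(J\mathbf 1)_i$. We show that w.h.p. every $\sigma$ with at most $\delta_0N$ negative entries satisfies

$$\mathcal E(\sigma)=\frac{\Lambda(\sigma)}{d_\lambda}+O(e^{-0.05\lambda^2}),\qquad\Lambda(\sigma)=\frac1N\sum_i|\xi_i|\,1\{\sigma_i\xi_i<0\}.\tag{A1}$$

Write $\sigma=\mathbf 1-2\cdot1_S$ with $|S|=\delta N\le N/2$. Then

$$e(\sigma)-e(\mathbf 1)=2\langle1_S,J1_{S^c}\rangle=2\epsilon[\Lambda(\sigma)-\Lambda(\mathbf 1)]-2\langle1_S,J1_S\rangle.$$

This Gaussian variable is nonpositive with probability at most $e^{-N\lambda^2\delta(1-\delta)/2}$. There are at most $(e/\delta)^{\delta N}$ sets of size $\delta N$. For large $\lambda$, a union bound shows that ground states have $\delta<\delta_0$.

Next take $u,u'\in\{0,\pm1\}^N$ with supports of size at most $\delta_0N$. There are at most $(2e/\delta_0)^{2\delta_0N}$ such pairs, and $\langle u,Wu'\rangle$ has variance at most $2\delta_0^2/N$. So w.h.p. all of them satisfy

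$$|\langle u,Ju'\rangle|\le\lambda\delta_0^2+3\delta_0^{3/2}\sqrt{\log(2e/\delta_0)}\le C\lambda e^{-0.6\lambda^2}.\tag{A2}$$

Finally, $\Lambda\ge0$ vanishes at the vector $(\operatorname{sgn}\xi_i)$. This vector has fewer than $\delta_0N$ negative entries, because the empirical law of $W\mathbf 1$ converges to a standard Gaussian. This proves (A1).

The limiting density of $\xi$ is $d_\lambda e^{\xi-\epsilon^2\xi^2/2}$. Let $\Theta$ be symmetric and independent of $\xi$, with $\mathbb Ee^{2|\Theta|}\le C$. Integrating $e^\xi$ and $\xi e^\xi$ and symmetrizing gives

$$\begin{aligned}\mathbb P(\xi+\Theta<0)&=d_\lambda[\mathbb E\cosh\Theta+O(\epsilon^2)],\\ \mathbb E\big[|\xi|\,1\{\xi(\xi+\Theta)<0\}\big]&=d_\lambda[\mathbb E\,\Gamma(\Theta)+O(\epsilon^2)].\end{aligned}\tag{A3}$$

*Proof of Proposition 1.*

(1) By (A1), a ground state has $\Lambda\le Cd_\lambda e^{-0.05\lambda^2}$. It therefore differs from $(\operatorname{sgn}\xi_i)$ on a fraction at most $C\epsilon d_\lambda+\Lambda/\epsilon=o(d_\lambda)$ of the sites.

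(2) The top eigenvalue tends to $\lambda+\epsilon$, and the squared normalized overlap of its eigenvector $u$ with $\mathbf 1$ tends to $1-\epsilon^2$ [15]. Normalize $\bar u=1$. Then $\|u\|^2\to1/(1-\epsilon^2)$, and the eigenvalue equation gives $\langle W\mathbf 1,u\rangle\to\epsilon$.

The component of $u$ orthogonal to $\mathbf 1$ and $W\mathbf 1$ thus has squared norm tending to $\epsilon^4/(1-\epsilon^2)$. Given $W\mathbf 1$, its direction is uniform by rotational invariance. Hence $(\xi_i,\lambda^2u_i)$ has limiting law $(\xi,\xi+\eta/\sqrt{1-\epsilon^2})$. Apply (A1), (A3) and (20).

(3) By symmetry take $\sigma=\mathbf 1-2\cdot1_S$ with $|S|\le e^{-0.45\lambda^2}N$. Let $S'$ be the set where $\operatorname{sgn}J\sigma$ and $\operatorname{sgn}J\mathbf 1$ differ. On $S'$ we have $|(J\mathbf 1)_i|\le2|(J1_S)_i|$. Therefore

$$|S'|\le\#\{i:|(J\mathbf 1)_i|\le1\}+4N\|J1_S\|^2\le\delta_0N/2.$$

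Equation (A2) gives $\Lambda(\operatorname{sgn}J\sigma)\le C\lambda^2e^{-0.6\lambda^2}$, and (A1) applies. ∎

## Appendix B: Initial condition and time discretization

We prove Lemma 1, working on the event $\|W\|_{\rm op}\le3$.

**The initial minimum.** At gain $b_0$, Eq. (2) is the gradient flow of

$$U(y)=\overline{V(y)}+\tfrac12\|y-\bar y\mathbf 1\|^2-\tfrac\epsilon2\langle y,Wy\rangle,\qquad V(y)=\frac{y^{p+1}}{p+1}-\frac{s_0y^2}{2}.$$

We have $V(y)-V(m_0)\ge c(|y|-m_0)^2$. Hence $U(y)\le U(m_0\mathbf 1)$ implies

$$\||y|-m_0\mathbf 1\|^2+\|y-\bar y\mathbf 1\|^2\le C\epsilon.$$

This sublevel set therefore lies in two disjoint balls of radius $C\sqrt\epsilon$ around $\pm m_0\mathbf 1$.

In either ball put $D_i=py_i^\nu-b_0\ge|b_0|$. Since $1/D_i$ is a Lipschitz function of $y_i$,

$$\overline{D^{-1}}\le(1+\nu s_0)^{-1}+C\sqrt\epsilon\le1-c.$$

Cauchy–Schwarz gives $\bar u^2\le(1-c)\overline{Du^2}$ for every $u$. The Hessian form $\overline{Du^2}-\bar u^2-\epsilon\langle u,Wu\rangle$ is thus at least $c\|u\|^2$.

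So the global minima form a single pair $\pm y_*$. The flow from $m_0\mathbf 1$ stays in one ball and is within $e^{-cT_0}$ of $y_*$ after time $T_0$.

Because $-y^p$ is decreasing, two solutions of (2) separate at rate at most $B+2$. Replacing the initial condition $y(0)=y_*$ by $y(-T_0)=m_0\mathbf 1$ therefore moves the end point by at most $e^{-cB^3+(B+2)B}$.

**Discretization and change of schedule.** Let $C_\lambda$ denote constants independent of $N$, the schedule and the mesh. For the flow started at $-T_0$ we have $\|y\|\le C_\lambda$. Pairing (2) with $\dot y$ and integrating gives $\int\|\dot y\|^2\le C_\lambda$. Equation (2) then gives $\int\|y^p\|^2\le C_\lambda$.

In particular $\|y(t)-y(t')\|\le C_\lambda|t-t'|^{1/2}$. By Grönwall's inequality, $\sup_t\|y-\hat y\|$ is at most $C_\lambda$ times the square root of the mesh.

Let $y'$ be the flow for $b'$, and put $I(t)=\int_{-T_0}^t(b-b')$. Then $\tilde y=e^Iy'$ solves (2) for the schedule $b$ with the extra force $(1-e^{-\nu I})\tilde y^p$. Hence

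$$\|y(T)-y'(T')\|\le C_\lambda\big(\sup|I|+|T-T'|^{1/2}\big).$$

Choosing the mesh and the radius small proves the lemma. ∎

## Appendix C: Uniform estimates on the effective process

We prove Lemma 3. The method is to expand $\rho$ to an order proportional to $\lambda^2$. Each order stays in a fixed finite-dimensional space for all times, so only the exponentially small remainder feels the length of the run.

We use two standard facts about a centered Gaussian process [16]. Its supremum has Gaussian tails about its mean, governed by the largest variance. By Dudley's bound, its expected supremum is at most $C\int\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is its covering number in $L^2$.

Put $u=\rho-1$. We prove by induction on $k$ that $m>0$ up to time $t_k$ and

$$\max_{j\le k}\|u(t_j)\|_2\le2\epsilon,\qquad\mathbb E\max_{j\le k}|G_0u(t_j)|\le1.\tag{C1}$$

This is trivial for $k=0$. Assume it for $k$, and work on $[-T_0,t_{k+1}]$. Write $\underline t$ for the left end of the step containing $t$, and put $\iota=m(\underline t)/m(t)$.

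### 1. Coefficients and moments

By (C1), $\mu_j>0$ for $j\le k$, so $m$ stays positive. As long as $\kappa\le2$, Eq. (15) gives $s\le B+2$ and $|\dot m/m|\le2B+4$. For a small mesh it follows that $|\iota-1|\le\epsilon^3$. Since $\kappa=\iota\,\mathbb E\rho(\underline t)$, we get $|\kappa-1|\le3\epsilon$ throughout, and then $0\le r\le1$.

We have $\mathbb E[hZ_i]=\mu_i$. Gaussian integration by parts gives, for $j\le k$,

$$\sum_{i<j}R_{ji}\mu_i=\mathbb E[h\,v(t_j)]\le2\epsilon\,m(t_j).$$

As $R\ge0$ and $\mu_i\ge(1-2\epsilon)m(t_i)$, this yields $K1\le3\epsilon^2$.

When $|\rho|\ge1$, the term $s(\rho-\rho^p)$ points inward. Therefore

$$|\rho(t)|\le1+\int_{-T_0}^te^{-(t-t')/2}\,\big|K\rho+\epsilon^2(\kappa\xi+g)\big|\,dt'.$$

All moments are finite, since $v$ is Lipschitz in $Z$. Taking norms and absorbing the term in $K$ gives

$$\|\rho(t)\|_{4p}\le C,\qquad\|\dot\rho(t)\|_2\le CB.\tag{C2}$$

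### 2. An integral equation

Put $Q(u)=\sum_{j=2}^p\binom pju^j$ and $(\mathcal Gu)(t)=\iota\,G_0u(\underline t)$. Let $\mathcal LF$ be the solution of $\dot X=-(\kappa+\nu s)X+F$ with $X(-T_0)=0$.

In each norm $\sup_t\|\cdot\|_q$, the map $\mathcal L$ has norm at most $2$, and $F\mapsto\mathcal L(sF)$ has norm at most $1$. The second bound is what makes the estimates independent of the gain.

We have $r=\mathcal L\kappa$, and Eq. (14) becomes

$$u=\mathcal L\big[\epsilon\kappa h+\epsilon\mathcal Gu+K1+Ku-sQ(u)\big].\tag{C3}$$

Fix $\delta\in(0,1/2)$ such that $|Q'|\le1/2$ on $[-\delta,\delta]$. Suppose $\epsilon|h|\le\delta/4$ and $\epsilon\sup|\mathcal Gu|\le\delta/4$. At a first time with $|u|=\delta$, the term $s(\rho-\rho^p)$ points toward $\rho=1$, and so

$$\frac d{dt}|u|\le-\tfrac34\kappa\delta+\tfrac14\delta+6\epsilon^2<0.$$

Thus $|u|$ never reaches $\delta$. By (C1) and Gaussian concentration,

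$$\mathbb P(\sup_t|u|>\delta)\le e^{-c\lambda^2}.\tag{C4}$$

### 3. Expansion

Set $u_0=1$ and $u_1=\epsilon rh$. For $n\ge2$, set

$$u_n=\mathcal L\Big[\epsilon\mathcal Gu_{n-1}+Ku_{n-2}-s\sum_{j=2}^p\binom pj\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}u_{n_1}\cdots u_{n_j}\Big].$$

Define $c_0=c_1=1$ and, with the same sums,

$$c_n=c_{n-1}+c_{n-2}+\sum_j\binom pj\sum c_{n_1}\cdots c_{n_j}.$$

The series $H(z)=\sum_{n\ge1}c_nz^n$ solves $H=z+zH+z^2(1+H)+Q(H)$. By the analytic implicit function theorem, $c_n\le A^n$ for some $A=A(p)\ge1$.

Two facts follow by induction on $n$. First, all coefficients in the recursion are deterministic. So the variables $u_n(t)$, as $t$ varies, lie in one linear space of dimension at most $c_n$. Second, for every $q\ge2n$,

$$\sup_t\|u_n(t)\|_{q/n}\le c_n(3\epsilon\sqrt q)^n.\tag{C5}$$

The three terms of the recursion are bounded using, respectively, $\|G_0X\|_q\le\sqrt q\,\|X\|_2$, the bound $K1\le3\epsilon^2$, and Hölder's inequality.

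Take $L=\lfloor c'\lambda^2\rfloor$ and $q=4pL$, with $c'>0$ so small that $3A^2\epsilon\sqrt q\le\delta/4$. Put $\tilde u=\sum_{n=1}^Lu_n$. By (C5), $\|\tilde u\|_{4p}\le1$, and the recursion gives $\|\dot{\tilde u}\|_2\le CB$. Markov's inequality gives, for each $t$,

$$\mathbb P(|\tilde u(t)|>\delta)\le\sum_{n=1}^L\mathbb P\big(|u_n(t)|>(\delta/2)^n\big)\le L\,2^{-q}.$$

Together with (C2) and (C4), this yields

$$\|Q(u)-Q(\tilde u)\|_2\le\tfrac12\|u-\tilde u\|_2+Ce^{-c\lambda^2}.$$

When $\tilde u$ is substituted in (C3), only terms of orders $L<n\le pL$ fail to cancel. The estimates leading to (C5) bound their sum in $L^2$ by $\sum_{n>L}4^{-n}$. Thus $D=u-\tilde u$ satisfies

$$\sup_t\|D\|_2\le\big(\tfrac12+3\epsilon+6\epsilon^2\big)\sup_t\|D\|_2+Ce^{-c\lambda^2}.$$

Consequently, for large $\lambda$,

$$\sup_t\|D(t)\|_2\le e^{-c_*\lambda^2}.\tag{C6}$$

This defines $c_*$. The constants leading to (C6) depend only on $p$ and not on $B$, so the definition of $B_\lambda$ is not circular.

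### 4. The supremum of the noise

The path $D$ is $CB$-Lipschitz in $L^2$ on an interval of length at most $2B^3$. Its covering numbers at radii $x\le1$ are therefore at most $CB^4/x$. Since $\log B=e^{c_*\lambda^2}$, Dudley's bound and (C6) give

$$\mathbb E\sup_t|G_0D(t)|\le Ce^{-c_*\lambda^2}\sqrt{\log B+\lambda^2}\le Ce^{-c_*\lambda^2/2}.$$

For $2\le n\le L$, expand $u_n(t)$ in an orthonormal basis of its linear space, and use (C5) with $q=2n$:

$$\mathbb E\sup_t|G_0u_n(t)|\le\sqrt{c_n}\,\sup_t\|u_n(t)\|_2\le\big(3A^2\epsilon\sqrt{2n}\big)^n\le C\epsilon^2n\,4^{-n}.$$

Summing over $n$ and adding the remainder,

$$\sup_t\|u-\epsilon rh\|_2+\mathbb E\sup_t|G_0u-\epsilon r\eta|\le C\epsilon^2.\tag{C7}$$

The constant does not depend on $k$. For large $\lambda$, this gives (C1) at step $k+1$ and closes the induction.

Finally, $g=\lambda\iota\,G_0u(\underline t)$, and $|\iota\,r(\underline t)-r(t)|\le\epsilon$ for a small mesh. So (C7) implies (16). ∎
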